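\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand*\der{\mathop{}\!\mathrm{d}}

\title{\Large On pointwise lower bounds and singularities\\ for the density of $\log|\zeta(1/2+it)|$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho_T$ be the probability density of $\log|\zeta(1/2+i\tau)|$, for $\tau$ uniform on $[T,2T]$. Bailey and Ortiz conjectured pointwise Gaussian asymptotics for $\rho_T$, at levels up to $\kappa\log\log T$. We prove unconditionally that the predicted lower bound holds, up to a constant, at every level $V=\mathcal O(\log\log T)$. For all $V\le-\frac12\log\log T$ we obtain the larger bound $\rho_T(V)\gg e^V(\log T)^{1/4}$. The predicted upper bound is false for a dense $G_\delta$ set of $\kappa>0$, and at levels $\mathcal O(\log\log T)$ the density is not in $L^2$ on any sufficiently long interval of bounded length. The exponent $2$ is the threshold: assuming the Riemann hypothesis and Radziwi\l\l's conjecture for the tail, the asymptotic at levels $V\sim\kappa\log\log T$ holds locally in $L^p$ for every $p<2$.
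\end{abstract}

\section{Introduction}
\subsection{Background}

Let $\tau$ be uniform on $[T,2T]$, and put
\[
L=\log T,\qquad \ell=\log\log T,\qquad \varphi_T(V)=\frac{e^{-V^2/\ell}}{\sqrt{\pi\ell}}.
\]
By Selberg's central limit theorem~\cite{Sel46}, the Gaussian density $\varphi_T$ describes the law of $\log|\zeta(1/2+i\tau)|$ on the scale $\sqrt\ell$. Hagen and Heap~\cite{HH26} have shown that the Gaussian asymptotic for the right tail persists at all levels $V=o(\ell)$. At the next scale a correction is expected. Radziwi\l\l~\cite{Rad11} conjectured that, for fixed $\kappa>0$,
\begin{equation}\label{eq:rad}
\PP\big(\log|\zeta(1/2+i\tau)|>V\big)\sim C_\kappa\int_V^\infty\varphi_T(u)\der u\qquad\text{whenever }V\sim\kappa\ell,
\end{equation}
where $C_\kappa>0$ is the coefficient of the $2\kappa$th moment predicted by Keating and Snaith~\cite{KS00}. The upper bound
\begin{equation}\label{eq:upper}
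\PP\big(\log|\zeta(1/2+i\tau)|>V\big)\ll_\kappa\varphi_T(V),\qquad V\sim\kappa\ell,
\end{equation}
is due to Arguin and Bailey~\cite{AB23} for $0<\kappa<2$, and to Arguin, Bailey and Roberts~\cite{ABR26} for all $\kappa>0$ under the Riemann hypothesis (RH). A lower bound of the same order was proved just off the critical line in~\cite{AB24}, and on the line by Arguin and Creighton~\cite{AC26}.

Two-sided bounds for a tail control the mass of an interval only once its length exceeds a large constant. The same restriction appears in the lower bound of S.~D.~Hughes~\cite{Hug26} for the argument of $\zeta$. For the characteristic polynomial of a Haar unitary matrix, by contrast, one has access to the density itself. Bailey and Ortiz~\cite{BO25} determined its asymptotics between the central limit and large deviation scales, and ended their introduction with the corresponding conjecture for $\zeta$. Write $\rho_T$ for the density of $\log|\zeta(1/2+i\tau)|$, and set $b_\alpha(T)=\ell\exp(-\frac12(\log\ell)^{1-\alpha})$. After undoing their normalisation, the conjecture says that for fixed $\kappa>0$ and $\alpha\geq0$,
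\begin{equation}\label{eq:BO}
\frac{\rho_T(\kappa b_\alpha(T))}{\varphi_T(\kappa b_\alpha(T))}\xrightarrow[T\to\infty]{}
\begin{cases}
C_\kappa,&\alpha>1,\\
C_{\kappa/\sqrt e},&\alpha=1,\\
1,&0\le\alpha<1.
\end{cases}
\end{equation}

The density has an explicit form. Let $Z(t)=e^{i\theta(t)}\zeta(1/2+it)$ be Hardy's function, which is real for real $t$. A change of variables gives
\begin{equation}\label{eq:density}
\rho_T(V)=\frac1T\sum_{\substack{T<t<2T\\ \log|Z(t)|=V}}\left|\frac{Z(t)}{Z'(t)}\right|.
\end{equation}
We always use this version, with values in $[0,\infty]$. Call $V$ \emph{regular} if it is not the value of $\log|Z|$ at $T$, at $2T$, or at a zero of $Z'$ in between. All but finitely many levels are regular, and $\rho_T$ is finite and continuous at these.

Less is known about small values. For random matrices, Hughes, Keating and O'Connell~\cite{HKO01} found that the rate function of the left tail changes from quadratic to linear. For $\zeta$, Bui, Florea and Heycock~\cite{BFH26} give upper bounds for the left tail to the right of the critical line, under RH. Assuming RH and that the zeros are simple, Heap, Li and Zhao~\cite{HLZ22} proved that $\sum_{0<\gamma\le T}|\zeta'(1/2+i\gamma)|^{-1}\gg TL^{1/4}$, the sum being over ordinates of zeros. By~\eqref{eq:density}, sums of this kind govern $\rho_T(V)$ as $V\to-\infty$ with $T$ fixed.

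\subsection{Results}

We ask how much of~\eqref{eq:BO} can be true. Our first result is the lower bound, up to a constant, together with its continuation through the whole left tail. Theorems~\ref{thm1}--\ref{thm3} are unconditional. We have not found them in the literature even under RH.

\begin{theorem}\label{thm1}
Fix $K\ge1$. For all sufficiently large $T$ and every real $V\le K\ell$,
\begin{equation}\label{eq:main}
\rho_T(V)\gg_K\int_V^\infty e^{V-v}\varphi_T(v)\der v=e^VL^{1/4}\int_{V+\ell/2}^\infty\varphi_T(u)\der u.
\end{equation}
In particular,
\[
\rho_T(V)\gg_K\varphi_T(V)\quad\text{for }|V|\le K\ell,\qquad\qquad
\rho_T(V)\gg e^VL^{1/4}\quad\text{for }V\le-\ell/2.
\]
\end{theorem}

Thus every Borel set $E\subset[-K\ell,K\ell]$, however small, satisfies
\[
\PP\big(\log|\zeta(1/2+i\tau)|\in E\big)\gg_K\int_E\varphi_T(u)\der u.
\]
Integrating the second bound gives, uniformly for $0<\varepsilon\le(\log T)^{-1/2}$,
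\[
\PP\big(|\zeta(1/2+i\tau)|\le\varepsilon\big)\gg\varepsilon(\log T)^{1/4}.
\]
For $\kappa\le-1/2$ we get $\rho_T(\kappa\ell)/\varphi_T(\kappa\ell)\gg\sqrt\ell\,L^{(\kappa+1/2)^2}$, so a formula of the shape~\eqref{eq:BO} cannot extend to these levels. This mirrors the transition found in~\cite{HKO01}.

Theorem~\ref{thm1} comes from counting the peaks of $|Z|$ of a prescribed height. By a \emph{gap} we mean an open interval between two consecutive distinct real zeros of $Z$.

\begin{theorem}\label{thm2}
For each $K\geq1$ there is $C>1$ such that the following holds for all sufficiently large $T$ and all $|v|\le K\ell$. At least $C^{-1}TL\,\varphi_T(v)$ gaps $J\subset(T,2T)$ satisfy
\[
|J|\le C/L,\qquad C^{-1}e^v\le\max_J|Z|\le Ce^v,\qquad \sup_J|Z'|\le Ce^vL.
\]
\end{theorem}

Summing over $v$ recovers Selberg's theorem~\cite{Sel42} that a positive proportion of the zeros lie on the critical line. Each peak is also a singularity of~\eqref{eq:density}, and this rules out a pointwise upper bound.

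\begin{theorem}\label{thm3}
\textup{(i)} For each $K\geq 1$ there is $C'$ such that, for all sufficiently large $T$, we have $\int_I\rho_T^2=\infty$ on every interval $I\subset[-K\ell,K\ell]$ of length $C'$.

\textup{(ii)} Let $b(T)\to\infty$ with $b(T)\le\ell$. For every $\kappa$ in a dense $G_\delta$ subset of $(0,\infty)$, there are arbitrarily large $T$ for which $\kappa b(T)$ is a regular level and $\rho_T(\kappa b(T))>T$. In particular, for each $\alpha\ge0$, the conjecture~\eqref{eq:BO} is false for a dense $G_\delta$ set of $\kappa$.
\end{theorem}

The failure occurs at points of continuity, so it is not caused by the choice of version of the density. Our last theorem shows, conditionally, what remains of~\eqref{eq:BO} when $\alpha\ge1$.

\begin{theorem}\label{thm4}
Assume RH and fix $1\le p<2$.

\textup{(i)} For all sufficiently large $T$ and every real $V$,
\[
\|\rho_T\|_{L^p(V,V+1)}\ll_p\PP\big(V-1<\log|\zeta(1/2+i\tau)|\le V\big)+T^{-1}.
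\]
Hence $\|\rho_T\|_{L^p(V,V+1)}\asymp_{p,\kappa}\varphi_T(V)$ if $V\sim\kappa\ell$ with $\kappa>0$ fixed.

\textup{(ii)} Suppose also that~\eqref{eq:rad} holds for some $\kappa>0$. Then, whenever $V\sim\kappa\ell$,
\[
\liminf_{T\to\infty}\frac{\rho_T(V)}{\varphi_T(V)}\ge C_\kappa
\qquad\text{and}\qquad
\int_V^{V+1}\left|\frac{\rho_T(u)}{\varphi_T(u)}-C_\kappa\right|^p\der u\longrightarrow0.
\]
\end{theorem}

\begin{rem}
By~\eqref{eq:upper}, Theorem~\ref{thm1} has the correct order on average over unit intervals at $V\sim\kappa\ell$. This is unconditional for $0<\kappa<2$, and holds for all $\kappa>0$ under RH. We prove no matching upper bound in the left tail. Theorem~\ref{thm3}(ii) uses Baire's theorem, and does not decide~\eqref{eq:BO} for a value of $\kappa$ given in advance.
\end{rem}

\begin{rem}
The preprint~\cite{Hug26} invokes a theorem of Alp\"oge which would supply RH. We have not examined that work, and keep the hypothesis explicit.
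\end{rem}

\section{Proofs}

Most of the work is in Theorem~\ref{thm2}. We follow Selberg~\cite{Sel42} in detecting sign changes of $Z$ with a mollifier imitating $\zeta^{-1/2}$. We also insert a weight that confines the logarithm of a short Euler product to within $\mathcal O(1)$ of $v$. Polynomial weights of this kind were used by Arguin, Bourgade and Radziwi\l\l~\cite{ABR20} and in~\cite{AB23,AB24,HH26}, and the lower bound of~\cite{AC26} also compares two twisted moments. Here it is essential that the weight uses far fewer primes than the mollifier, so that it varies slowly across many sign changes.

\subsection{Proof of Theorem~\ref{thm1}}

We apply Theorem~\ref{thm2}, proved below, with $K+2$ in place of $K$. Put $A=2\log C+1$ and $v_j=jA$ for $j\in\mathbb Z$. The families of gaps attached to different $v_j$ are disjoint, because their ranges for $\max_J|Z|$ are disjoint.

If $v_j\ge V+A$, each gap of the $j$th family has $\max_J|Z|>e^V$. It therefore contains a solution of $|Z(t)|=e^V$, and there $|Z/Z'|\ge e^{V-v_j}/(CL)$. By~\eqref{eq:density},
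\[
\rho_T(V)\gg_K\sum_{\substack{v_j\ge V+A\\|v_j|\le(K+2)\ell}}e^{V-v_j}\varphi_T(v_j)
\gg_K\int_{\max(V,-K\ell)}^{(K+1)\ell}e^{V-v}\varphi_T(v)\der v,
\]
since the integrand has logarithmic derivative $\mathcal O_K(1)$ on $|v|\le(K+2)\ell$. Finally, $e^{-v}\varphi_T(v)=L^{1/4}\varphi_T(v+\ell/2)$. This gives the identity in~\eqref{eq:main}, and shows that the last integral is $1-o(1)$ times the integral over $[V,\infty)$, uniformly for $V\le K\ell$. \qed

\subsection{Proof of Theorem~\ref{thm2}}

Let $U\ge2000$ be a constant, to be chosen large in terms of $K$, and let $T$ be large in terms of both. In this subsection, implied constants and the letters $c,C$ may depend on $K$. They are \emph{independent of $U$} unless we indicate otherwise. Set
\[
N=T^{1/2000},\qquad x=T^{1/U},\qquad y=T^{e^{-U}},\qquad h=\frac1{\log y}=\frac{e^U}{L},\qquad h'=\frac{e^{U/2}}L,
\]
and
\[
\ell_y=\log\log y=\ell-U,\qquad Q=\ell_y^{-1/2}e^{-v^2/\ell_y}\asymp_U\varphi_T(v).
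\]
Both $1/Q$ and $e^{|v|}$ are at most $L^{\mathcal O(1)}$, so errors that save a power of $T$ are negligible.

\subsubsection*{The random model}

Let $X(p)$ be independent and uniform on the unit circle, and extend $X$ completely multiplicatively to the positive rationals. Define
\[
P_x(s)=-\sum_{p\le x}\log\big(1-X(p)p^{-1/2-s}\big),\qquad D_x(s)=P_x(s)-P_x(0),
\]
and likewise $P_y$ and $D_y$. Put $Y=\RE P_y(0)-v$ and $K'=2K+3$. We use the finite measure $\mu$ given by
\[
\mu[f]=Q^{-1}\,\EE\big[e^{-K'|Y|}f\big],
\]
and write $\|\cdot\|_n$ for the norm of $L^n(\mu)$.

\begin{lem}\label{lem1}
We have $\PP(|Y|\le1)\gg Q$. Moreover, let $G=\sum_{p\le x}G_p$, where $G_p$ is a real function of $X(p)$ with mean zero and $|G_p|\le\beta_p$. Then
\[
\mu[e^G]\ll\exp\Big(C\sum_{p\le x}\big(\beta_p^2+\beta_pp^{-1/2}\big)\Big).
\]
\end{lem}

\begin{proof}
Write $Y=\sum_{p\le y}\xi_p-v$ with $\xi_p=-\log|1-X(p)p^{-1/2}|$. Each $\xi_p$ is $\mathcal O(p^{-1/2})$, with mean zero and variance $1/(2p)+\mathcal O(p^{-2})$. Let $k=v/\ell_y$, so that $|k|\le K+1$. Then $\log\EE e^{2k\xi_p}=k^2/p+\mathcal O(p^{-3/2})$, and hence $\EE e^{2kY}\asymp e^{-v^2/\ell_y}$.

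Tilt the probability measure by $e^{2kY}$. The $X(p)$ stay independent and have densities $1+\mathcal O(p^{-1/2})$, so $G_p$ has mean $\mathcal O(\beta_pp^{-1/2})$. Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\EE e^{2kY+G}\ll e^{-v^2/\ell_y}\exp\Big(C\sum_p\big(\beta_p^2+\beta_pp^{-1/2}\big)\Big).
\end{equation}

Now let $\widetilde\PP$ be the tilt by $e^{2kY+G}$, again a product measure, and let $\sigma^2$ be the variance of $Y$ under it. If $\beta_p\le1$, the density of $X(p)$ is $\asymp1$, so $\xi_p$ has variance $\asymp1/p$. At most $\sum\beta_p^2$ primes have $\beta_p>1$. Thus $\sigma^2\asymp\ell_y$ provided $\sum\beta_p^2\le\ell_y/2$. Since $\sum p^{-3/2}<\infty$, the Berry--Esseen theorem shows that the distribution function of $Y$ is within $\mathcal O(\sigma^{-3})$ of the Gaussian one with the same mean and variance. So every unit interval $I$ satisfies
\[
\widetilde\PP(Y\in I)\ll\ell_y^{-1/2}\Big(1+\sum_p\beta_p^2\Big),
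\]
a bound which is trivial when $\sum\beta_p^2>\ell_y/2$. As $K'\ge2|k|+1$, we have
\[
\EE[e^{-K'|Y|+G}]\le\EE[e^{2kY+G}]\,\widetilde\EE[e^{-|Y|}],
\]
and the second claim follows from~\eqref{eq:hoeff}.

For the first claim take $G=0$. The tilted mean of $\xi_p$ is $k/p+\mathcal O(p^{-3/2})$, so that of $Y$ is $\mathcal O(1)$. The same Gaussian approximation gives $\widetilde\PP(|Y|\le1)\gg\ell_y^{-1/2}$, and we undo the tilt.
\end{proof}

In particular $\mu[1]\ll1$. Suppose that $|\RE s|\le1/\log x$, and put $\Delta=\log(1+|s|\log x)$. The $p$th term of $D_x(s)$ has mean zero and is $\mathcal O(p^{-1/2}\min(1,|s|\log p))$. By Mertens' estimates, $\sum_{p\le x}p^{-1}\min(1,|s|\log p)\ll\Delta$. Applying Lemma~\ref{lem1} to multiples of $\RE D_x(s)$ and $\IM D_x(s)$, we find
\[
\mu\big[e^{\lambda|D_x(s)|}\big]\ll e^{C(1+\lambda^2)\Delta}\qquad(\lambda\ge0).
\]
It follows that, for every fixed $n\geq1$,
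\begin{equation}\label{eq:D}
\mu\big[|D_x(s)|^n\big]\ll_n\Delta^{n/2}e^{C\Delta},\qquad
\mu\big[\exp\big(n|D_x(s)|^{4/3}\big)\big]\ll_n\exp\big(C_n(1+\Delta)^2\big).
\end{equation}
For the first bound take $\lambda=\Delta^{-1/2}$. For the second, sum the Chernoff bound $\mu(|D_x(s)|\ge j)\ll\exp(C\Delta-cj^2/(1+\Delta))$ against $\exp(n(j+1)^{4/3})$. The estimates~\eqref{eq:D} also hold with $y$ in place of $x$ throughout. Finally, put $E=\RE(P_x(0)-P_y(0))$. Since $\sum_{y<p\le x}1/p\ll U$, Lemma~\ref{lem1} gives
\begin{equation}\label{eq:E}
\mu\big[e^{n|E|}\big]\ll_{n,U}1.
\end{equation}

\subsubsection*{The mollifier and the weight}

Let $\psi(z)=\int_{\mathbb R}e^{-\lambda^4+i\lambda z}\der\lambda$. This function is entire and real on $\mathbb R$. It is positive on $[-1,1]$, by the inequality $\cos u\ge1-u^2/2$. Moving the contour to $\IM\lambda=\pm(K'+1)$ gives
\begin{equation}\label{eq:psi}
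|\psi(u+z)|+|\psi'(u+z)|\ll e^{-(K'+1)|u|}\exp\big(C|z|^{4/3}\big)\qquad(u\in\mathbb R,\ z\in\mathbb C).
\end{equation}
Define coefficients by
\begin{align*}
e^{-P_x(s)/2}&=\sum_m\nu(m)X(m)m^{-s},\\
\psi\Big(\tfrac12P_y(s)+\tfrac12\overline{P_y(\overline{s'})}-v\Big)&=\sum_{m,n}\nu(m,n)X(m/n)m^{-s}n^{-s'}.
\end{align*}
These are Taylor expansions in the finitely many variables $X(p)p^{-s}$ and $\overline{X(p)}p^{-s'}$, regarded as independent. The functions are holomorphic on the polydisc with radii $\sqrt p$, so the series converge absolutely for $\RE s,\RE s'>-1/2$. The coefficients are real and $\nu(m,n)=\nu(n,m)$. Cauchy's inequality with radii $1/p$ gives $\nu(m)\ll m$ and $\nu(m,n)\ll mn$, uniformly in $v$.

Let $\eta(\xi)=\exp(1-1/(1-\xi^2))$ for $|\xi|<1$, and $\eta(\xi)=0$ otherwise. It is standard that $\eta(\xi)=\int\hat\eta(u)e^{-iu\xi}\der u$ with $\hat\eta(u)\ll e^{-c\sqrt{|u|}}$. Note that $\int\hat\eta=\eta(0)=1$. Our mollifier and weight are
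\[
M(t)=\sum_m\nu(m)\,\eta\Big(\frac{\log m}{\log N}\Big)m^{-it},\qquad
B(t)=\sum_{m,n}\nu(m,n)\,\eta\Big(\frac{\log mn}{\log N}\Big)\Big(\frac mn\Big)^{-it}.
\]
The function $B$ is real on $\mathbb R$.

Call $W(t)=\sum_rw(r)r^{-it}$ \emph{short} if $\sum|w(r)|\le T^{1/100}$ and $r$ runs over fractions $m/n$ with $mn\le T^{1/100}$, composed of primes at most $x$. The coefficients of $M$ and of $B$ have absolute sum $\mathcal O(N^3)$. So any product of at most six factors taken from $M,\overline M,B$ is short. For real $a$ define the random variable
\[
W_a=\sum_rw(r)X(r)r^{-a}.
\]
The map $W\mapsto W_a$ is multiplicative, and $(\overline W)_a=\overline{W_{-a}}$. Put $\widetilde M_a=e^{P_x(0)/2}M_a$.

\begin{lem}\label{lem2}
Fix $n\ge1$. Then
\[
\|\widetilde M_a\|_n\ll_n1\quad\text{for }|a|\le\frac1{\log x},\qquad\quad
\big\|e^{(K'+1)|Y|}B_a\big\|_n\ll_n1\quad\text{for }|a|\le\frac1{\log y},
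\]
and
\[
\|\widetilde M_0-1\|_n+\big\|e^{(K'+1)|Y|}(B_0-\psi(Y))\big\|_n\ll_nU^{-1/2}.
\]
\end{lem}

\begin{proof}
Write $s_u=a+iu/\log N$. Inserting the Fourier integral for $\eta$ gives the exact formulae
\[
\widetilde M_a=\int\hat\eta(u)e^{-D_x(s_u)/2}\der u,\qquad
B_a=\int\hat\eta(u)\,\psi\Big(Y+\tfrac12D_y(s_u)+\tfrac12\overline{D_y(-s_u)}\Big)\der u.
\]
As $y\le x\le N$, we can apply~\eqref{eq:D} in each case with $\Delta\le\log(2+|u|)$. By~\eqref{eq:psi} and the inequalities of Minkowski and Cauchy--Schwarz, the first two norms are
\[
\ll_n\int e^{-c\sqrt{|u|}}\exp\big(C_n\log^2(2+|u|)\big)\der u\ll_n1.
\]
When $a=0$ we also have $\Delta\le2000|u|/U$. Subtracting $1$ or $\psi(Y)$ inside the integrals introduces, by the mean value inequality, a factor $|D_x(s_u)|$ or $|D_y(s_u)|+|D_y(-s_u)|$. By the first bound in~\eqref{eq:D}, this factor has norm $\mathcal O_n(U^{-1/2}(2+|u|)^{C})$ in $L^{2n}(\mu)$. The last claim follows.
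\end{proof}

\subsubsection*{Mean values}

Write $\langle f\rangle=T^{-1}\int_T^{2T}f(t)\der t$ and $\mathcal T=[T+1,2T-1]$. We use the mean value theorem of Montgomery and Vaughan~\cite{MV74}: if the numbers $\log q$ are $\delta$-separated, then on any interval $J$,
\begin{equation}\label{eq:MV}
\int_J\Big|\sum_qa_qq^{-it}\Big|^2\der t\ll\big(|J|+\delta^{-1}\big)\sum_q|a_q|^2.
\end{equation}
In particular $\langle|W|^2\rangle\ll\EE|W_0|^2$ for short $W$. The next lemma allows a factor of $Z$. The separation into smooth and rough parts in its proof is familiar from Harper's work~\cite{Har20}.

\begin{lem}\label{lem3}
Let $W$ be short. Then
\begin{equation}\label{eq:first}
\av{\one_{\mathcal T}\,\zeta(\tfrac12+it)W(t)}=\EE\big[e^{P_x(0)}W_0\big]+\mathcal O(T^{-1/4}).
\end{equation}
Suppose also that $W$ is real on $\mathbb R$, and put $\mathcal M(z,a)=\EE|e^{P_x(a+iz)}W_a|^2$. For $|\RE z|\le1$ and $|\IM z|\le1/L$,
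\begin{equation}\label{eq:second}
\av{|Z(t+z)W(t)|^2}\ll U\big(\mathcal M(z,2/L)+\mathcal M(\bar z,2/L)\big)+T^{-1/10}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:cancel}
\Big\langle\Big|\frac1{h'}\int_t^{t+h'}Z(u)W(u)\der u\Big|^2\Big\rangle
\ll Ue^{-U/2}\big(\mathcal M(0,0)+\mathcal M(0,-1/\log x)\big)+T^{-1/10}.
\end{equation}
\end{lem}

\begin{proof}
On $[T,2T]$ we have $\zeta(\frac12+it)=\sum_{j\le T}j^{-1/2-it}+\mathcal O(T^{-1/2})$, by~\cite[Theorem 4.11]{Tit86}. If $w(r)\neq0$ and $jr\ne1$, then $|\log jr|\gg T^{-1/100}$, so these terms contribute $\mathcal O(T^{-1/2+1/50})$ to~\eqref{eq:first}. The diagonal sum is $\sum_jw(1/j)j^{-1/2}=\EE[e^{P_x(0)}W_0]$. This proves~\eqref{eq:first}.

For the other bounds we derive an approximate functional equation for the whole product $f_z(t)=Z(t+z)W(t)$. Let $T\le t\le 2T+1$, and integrate $f_z(t-is)e^{s^2}/s$ around the rectangle $|\RE s|\le3/4$, $|\IM s|\le L$. The horizontal sides are negligible. Since $\overline{f_z(\bar t)}=f_{\bar z}(t)$, the substitution $s\mapsto-\bar s$ on the left side gives
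\[
f_z(t)=H_z(t)+\overline{H_{\bar z}(t)}+\mathcal O(T^{-1}),\qquad
H_z(t)=\frac1{2\pi i}\int_{3/4-iL}^{3/4+iL}f_z(t-is)e^{s^2}\frac{\der s}s.
\]
Put $\lambda=\frac12\log(t/2\pi)$. On the path of integration, Stirling's formula gives
\[
e^{i\theta(t+z-is)}=e^{i\theta(t)+(iz+s)\lambda}\big(1+\mathcal O(L^2/T)\big).
\]
We expand $\zeta(\frac12+it+iz+s)$ in its absolutely convergent series and complete the integral. This yields
\begin{equation}\label{eq:afe}
H_z(t)=e^{i\theta(t)+iz\lambda}\sum_{q\le T^{3/5}}c_z(q)\,\Phi(\lambda-\log q)\,q^{-it}+\mathcal O(T^{-1/20}),
\end{equation}
where $q$ runs over positive rationals and
\[
c_z(q)=\sum_{jr=q}w(r)j^{-1/2-iz},\qquad
\Phi(u)=\frac1{2\pi i}\int_{(3/4)}e^{us+s^2}\frac{\der s}s=\int_{-\infty}^u\frac{e^{-\xi^2/4}}{\sqrt{4\pi}}\der\xi.
\]
The terms with $q>T^{3/5}$ were dropped using the Gaussian decay of $\Phi$.

In~\eqref{eq:afe} only $j\le T^{0.61}$ occur, so $\sum|c_z(q)|\ll T^{0.315}$. Each $q$ has denominator at most $T^{0.01}$, so the numbers $\log q$ are $T^{-0.62}$-separated. Divide $[T,2T]$ into intervals of length $\asymp T^{0.63}$. On each of them, enlarged by one, $\lambda$ varies by $\mathcal O(T^{-0.37})$. So~\eqref{eq:afe} remains true there with $\lambda$ constant. Now~\eqref{eq:MV} bounds the left side of~\eqref{eq:second} by a constant times
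\begin{equation}\label{eq:diag}
\sum_{q\le T^{3/5}}\big(|c_z(q)|^2+|c_{\bar z}(q)|^2\big)+T^{-1/10}.
\end{equation}
On the same intervals, $\theta(t+u)=\theta(t)+u\lambda+\mathcal O(T^{-0.37})$ for $0\le u\le h'$. Averaging over $u$ therefore multiplies the $q$th term of~\eqref{eq:afe} by $\frac1{h'}\int_0^{h'}e^{iu(\lambda-\log q)}\der u$. Hence the left side of~\eqref{eq:cancel} is at most a constant times
\begin{equation}\label{eq:diag2}
\sup_{|\lambda-L/2|\le1}\ \sum_{q\le T^{3/5}}|c_0(q)|^2\min\Big(1,\frac1{(h'|\lambda-\log q|)^2}\Big)+T^{-1/10}.
\end{equation}

Every $q$ with $c_z(q)\ne0$ factors uniquely as $q_0j$. Here $q_0$ is a rational composed of primes at most $x$, and $j$ is a \emph{rough} integer, meaning that it has no such prime factor. Since $W$ involves only primes at most $x$, we have $c_z(q_0j)=c_z(q_0)j^{-1/2-iz}$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
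\sum_{q_0}|c_z(q_0)|^2q_0^{-2a}=\mathcal M(z,a).
\end{equation}
In~\eqref{eq:diag} we insert the factor $q^{-4/L}\gg1$ and use $\sum_{j\text{ rough}}j^{-1-2/L}\ll L/\log x=U$. This proves~\eqref{eq:second}.

In~\eqref{eq:diag2}, consider first $q_0>T^{1/4}$. Then $1\le e^{-U/2}q_0^{2/\log x}$, and the sum of $1/j$ over rough $j\le T$ is $\mathcal O(U)$. By~\eqref{eq:parseval}, these terms contribute $\mathcal O(Ue^{-U/2}\mathcal M(0,-1/\log x))$.

If $q_0\le T^{1/4}$, then $\lambda'=\lambda-\log q_0\ge L/5$. By the upper bound sieve, there are $\mathcal O(R/\log x)$ rough integers up to $R$ when $R\ge x$. So the sum of $1/j$ over rough $j>1$, with $\log j$ in any unit interval, is $\mathcal O(1/\log x)$. Treating $j=1$ separately, we get
\[
\sum_{j\text{ rough}}\frac1j\min\Big(1,\frac1{(h'|\lambda'-\log j|)^2}\Big)\ll\frac1{(h'L)^2}+\frac1{h'\log x}\ll Ue^{-U/2}.
\]
Summing over $q_0$ by~\eqref{eq:parseval} completes the proof of~\eqref{eq:cancel}.
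\end{proof}

Now define
\begin{gather*}
F(t)=Z(t)|M(t)|^2B(t)^4,\qquad I(t)=\frac1{h'}\int_t^{t+h'}F(u)\der u,\\
B^*(t)=\max_{|u|\le h}|B(t+u)|,\qquad Z^*(t)=\max_{|u|\le h}|Z'(t+u)|.
\end{gather*}

\begin{lem}\label{lem4}
If $U$ is large enough in terms of $K$, then
\begin{gather}
\av{\one_{\mathcal T}|F|}\ge cQ,\label{eq:a}\\
\av{F^2}+\av{Z^2|M|^4B^2}\ll UQ,\qquad \av{I^2}\ll Ue^{-U/2}Q,\label{eq:b}\\
\av{(B^*)^2}\ll Q,\label{eq:c}\\
\av{(e^v|M|^2B^4)^2}+\av{(e^{-v}L^{-1}BZ^*)^2}\ll_UQ.\label{eq:d}
\end{gather}
\end{lem}

\begin{proof}
In each case we pass to the random model and apply H\"older's inequality for $\mu$, together with Lemma~\ref{lem2}. Any one factor $B_a$ or $\psi(Y)$ supplies the weight $e^{-K'|Y|}$ in the definition of $\mu$.

For~\eqref{eq:a}, note that $|F|=|\zeta(\frac12+it)M^2B^4|$. Take $W=M^2B^4$ in~\eqref{eq:first}. The main term is
\[
\EE\big[\widetilde M_0^2B_0^4\big]=\EE\big[\psi(Y)^4\big]+\mathcal O(U^{-1/2}Q),
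\]
and $\EE[\psi(Y)^4]\gg Q$ by Lemma~\ref{lem1}.

For~\eqref{eq:b}, take $W=|M|^2B^j$ with $j=1$ or $4$. The factors involving $P_x(0)$ cancel in modulus. So for $|a|\le1/\log x$, using also~\eqref{eq:D},
\[
\mathcal M(0,a)=\EE\big|e^{D_x(a)}\widetilde M_a\widetilde M_{-a}B_a^j\big|^2\ll Q.
\]
Now apply~\eqref{eq:second} and~\eqref{eq:cancel}.

For~\eqref{eq:c}, we have $B^*(t)^2\ll h^{-1}\int_{t-h}^{t+h}(B^2+h^2B'^2)$. Since $1+h^2\log^2r\ll r^{2h}+r^{-2h}$, it follows from~\eqref{eq:MV} that $\langle(B^*)^2\rangle\ll\EE|B_h|^2+\EE|B_{-h}|^2$. This is $\mathcal O(Q)$ because $h=1/\log y$.

For~\eqref{eq:d}, recall that $\RE P_x(0)=v+Y+E$. By~\eqref{eq:MV} and~\eqref{eq:E}, the first mean is
\[
\ll\EE\big[e^{-2Y-2E}|\widetilde M_0|^4|B_0|^8\big]\ll_UQ.
\]
For the second, let $\mathcal R$ be the rectangle $|\RE z|\le2h$, $|\IM z|\le1/L$, which has area $\mathcal O_U(L^{-2})$. Cauchy's formula, averaged over discs of radius $1/L$, gives $Z^*(t)^2\ll L^4\iint_{\mathcal R}|Z(t+z)|^2$. With $W=B$ and $z\in\mathcal R$, the bounds~\eqref{eq:D} and~\eqref{eq:E} give
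\[
\mathcal M(z,2/L)=e^{2v}\,\EE\big|e^{Y+E+D_x(2/L+iz)}B_{2/L}\big|^2\ll_Ue^{2v}Q.
\]
We conclude by~\eqref{eq:second}.
\end{proof}

\subsubsection*{Counting gaps}

A \emph{nodal interval} is an open interval between consecutive sign changes of $Z$. Call it \emph{long} if its length is at least $h$. Let
\[
\mathcal A=\{t\in\mathcal T:|B(t)|>1/U\},\qquad \mathcal B=\{t\in[T,2T]:B^*(t)>1/U\}.
\]
Then $\mathcal A\subset\mathcal B$, and $\langle\one_{\mathcal B}\rangle\ll U^2Q$ by~\eqref{eq:c}. We show that four sets make only a small contribution to~\eqref{eq:a}.

\begin{enumerate}
\item By Cauchy--Schwarz, \eqref{eq:b} and~\eqref{eq:c}, the set $\mathcal T\setminus\mathcal A$ contributes at most
\[
U^{-2}\av{|Z||M|^2B^2}\le U^{-2}\av{Z^2|M|^4B^2}^{1/2}\av{B^2}^{1/2}\ll U^{-3/2}Q.
\]

\item The points of $\mathcal A$ where $|F|\le U^{-3}$ contribute at most $U^{-3}\langle\one_{\mathcal B}\rangle\ll Q/U$.

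\item Let $\mathcal N_1$ consist of the points of $\mathcal A$ at distance more than $h'$ from every sign change of $Z$. If $[t,t+h']$ meets $\mathcal N_1$, then $t\in\mathcal B$ and $F$ does not change sign on $[t,t+h']$. Thus $\frac1{h'}\int_t^{t+h'}|F|\one_{\mathcal N_1}\le|I(t)|\one_{\mathcal B}(t)$ for all $t\in[T,2T]$. Averaging over $t$ gives
\[
\av{|F|\one_{\mathcal N_1}}\le\av{I^2}^{1/2}\av{\one_{\mathcal B}}^{1/2}\ll U^{3/2}e^{-U/4}Q.
\]

\item Let $\mathcal N_2$ consist of the points of $\mathcal A$ that lie in a long nodal interval, within $h'$ of one of its ends. The interval $[t,t+h]$ meets $\mathcal N_2$ in measure $\mathcal O(h')$, and meets it only if $t\in\mathcal B$. Averaging over $t$ gives $\langle\one_{\mathcal N_2}\rangle\ll(h'/h)\langle\one_{\mathcal B}\rangle\ll U^2e^{-U/2}Q$. Therefore
\[
\av{|F|\one_{\mathcal N_2}}\le\av{F^2}^{1/2}\av{\one_{\mathcal N_2}}^{1/2}\ll U^{3/2}e^{-U/4}Q.
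\]
\end{enumerate}

Fix $U=U(K)$ so that the four contributions add up to at most $cQ/2$. Let $\mathcal G$ be the set of $t\in\mathcal A$ that satisfy $|F(t)|>U^{-3}$ and lie in a nodal interval of length less than $h$. Then $\langle|F|\one_{\mathcal G}\rangle\ge cQ/2$. By Cauchy--Schwarz and~\eqref{eq:b}, $\langle\one_{\mathcal G}\rangle\gg Q/U$.

From now on constants may depend on $U$. By~\eqref{eq:d} and Chebyshev's inequality, there is $R=R(K)$ such that
\[
e^v|M(t)|^2B(t)^4\le R\qquad\text{and}\qquad |B(t)|Z^*(t)\le Re^vL
\]
on a subset of $\mathcal G$ of measure $\gg TQ$. At each point $t$ of this subset,
\[
|Z(t)|\ge\frac{e^v}{RU^3},\qquad Z^*(t)\le RUe^vL.
\]
The gap $J$ containing $t$ lies inside the nodal interval of $t$. So $|J|<h$ and $J\subset(t-h,t+h)\subset(T,2T)$. It follows that $\sup_J|Z'|\le RUe^vL$, and hence $\max_J|Z|\le RUe^Ue^v$. These gaps cover a set of measure $\gg TQ$, so there are $\gg TQ/h\gg TL\varphi_T(v)$ of them. This proves Theorem~\ref{thm2}. \qed

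\subsection{Proof of Theorem~\ref{thm3}}

Take $C'=2\log C+2$, with $C$ as in Theorem~\ref{thm2}, and apply that theorem at the midpoint of $I$. We obtain a local maximum $t_0\in(T,2T)$ of $f=\log|Z|$ whose value $V_0$ is interior to $I$. Near $t_0$ the function $f$ is analytic and non-constant, so $V_0-f$ vanishes at $t_0$ to some finite order, which is at least two. Hence $|f'|\ll(V_0-f)^{1/2}$ near $t_0$, with a constant depending on $t_0$. By~\eqref{eq:density},
\begin{equation}\label{eq:sing}
\liminf_{V\uparrow V_0}\,(V_0-V)^{1/2}\rho_T(V)>0,
\end{equation}
which proves (i).

For (ii), let $O_n$ be the set of $\kappa>0$ such that, for some $T>n$, the level $\kappa b(T)$ is regular and $\rho_T(\kappa b(T))>T$. The regular levels form an open set on which $\rho_T$ is continuous, so $O_n$ is open.

Let $0<\kappa_1<\kappa_2$, and take $K=\kappa_2+1$. For large $T$, the interval $(\kappa_1b(T),\kappa_2b(T))$ lies in $[0,K\ell]$ and is longer than $C'$. By~\eqref{eq:sing}, $\rho_T$ is unbounded on the regular levels in this interval. So $O_n$ meets $(\kappa_1,\kappa_2)$, and $O_n$ is dense. By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ set.

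Finally, $\sqrt\ell\le b_\alpha(T)\le\ell$ and $\varphi_T\le1$ for large $T$. Taking $b=b_\alpha$, the ratio in~\eqref{eq:BO} is therefore unbounded for every $\kappa\in\bigcap_nO_n$. \qed

\subsection{Proof of Theorem~\ref{thm4}}

Let $f=\log|Z|$ and $m=-f''$. Under RH, the Hadamard product and Stirling's formula give
\[
m(t)=\sum_\gamma\frac1{(t-\gamma)^2}+\mathcal O(1/t),\qquad m'(t)=-2\sum_\gamma\frac1{(t-\gamma)^3}+\mathcal O(1/t),
\]
where $\gamma$ runs over the ordinates of the zeros, with multiplicity. Gaps have bounded length, so the first sum is $\gg1$. Thus, for large $t$,
\begin{equation}\label{eq:sc}
m>0,\qquad |m'|\le3m^{3/2}.
\end{equation}
The first inequality is classical. The second says, up to the constant, that $-f$ is self-concordant in the sense of Nesterov and Nemirovskii~\cite{NN94}.

By concavity, each gap splits at its peak into two \emph{branches} on which $f$ is monotone. Consider a branch with peak value $V_0$. For $V<V_0$ let $\varrho(V)=1/|f'(t)|$, where $t$ is the point of the branch with $f(t)=V$. Set $\varrho(V)=0$ for $V\ge V_0$. Then $\int_E\varrho$ is the length of the part of the branch on which $f\in E$.

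\begin{lem}\label{lem5}
Let $d=V_0-V>0$. For $0\le u\le2$ with $u<d$,
\[
\varrho(V+u)\le e^{8\sqrt u}\,(1-u/d)^{-1/2}\varrho(V).
\]
\end{lem}

\begin{proof}
Parametrise the branch by the slope $\sigma=|f'|$, which increases from $0$ at rate $m$ as we move away from the peak. The depth $D=V_0-f$ satisfies $\der D/\der\sigma=\sigma/m$, and~\eqref{eq:sc} gives $|\der\sqrt m/\der\sigma|\le3/2$.

At a given point put $r=\sigma/\sqrt m$. If $r<2/3$, then between this point and the peak $\sqrt m$ stays above $1-3r/2$ times its value at the point. Integrating, $D\le r^2/(2(1-3r/2)^2)$, that is, $1/r\le(2D)^{-1/2}+3/2$. The last inequality is trivial if $r\ge2/3$. Hence
\[
\frac{\der\log\sigma}{\der D}=\frac1{r^2}\le\frac1{2D}+\frac3{\sqrt{2D}}+\frac94.
\]
Now integrate from $D=d-u$ to $D=d$, and use $3\sqrt{2u}+9u/4\le8\sqrt u$.
\end{proof}

For $p<2$, the integral $\int_0^{\min(2,d)}(1-u/d)^{-p/2}\der u$ is bounded uniformly in $d$. So Lemma~\ref{lem5} gives $\|\varrho\|_{L^p(V',V'+2)}\ll_p\varrho(V')$ for every $V'$. Averaging over $V'\in[V-1,V]$ yields
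\[
\|\varrho\|_{L^p(V,V+1)}\ll_p\int_{V-1}^V\varrho(u)\der u.
\]
We sum this over the branches that meet $[T,2T]$, using Minkowski's inequality, and divide by $T$. The parts of these branches outside $[T,2T]$ have total length $\mathcal O(1)$. This proves the inequality in (i). The second statement of (i) then follows from~\eqref{eq:upper} and Theorem~\ref{thm1}.

For (ii) we use the overshoot law of the $\frac12$-stable subordinator, namely the probability density
\[
\pi_\varepsilon(u)=\frac{\sqrt\varepsilon}{\pi u\sqrt{u-\varepsilon}},\qquad u>\varepsilon.
\]
For every $d>\varepsilon$ it satisfies
\begin{equation}\label{eq:overshoot}
\int_\varepsilon^d\frac{\pi_\varepsilon(u)}{\sqrt{1-u/d}}\der u=\frac{\sqrt{\varepsilon d}}\pi\int_\varepsilon^d\frac{\der u}{u\sqrt{(u-\varepsilon)(d-u)}}=1.
\end{equation}
Given $0<\delta<1$, choose a small $\varepsilon$ and a continuous function $g$, supported in $(\varepsilon,\delta)$, with $0\le g\le\pi_\varepsilon$ and $\int g\ge1-\delta$. By Lemma~\ref{lem5} and~\eqref{eq:overshoot}, every branch satisfies $\int\varrho(V+u)g(u)\der u\le e^{8\sqrt\delta}\varrho(V)$ for every $V$. Summing over the branches contained in $(T,2T)$, we obtain
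\begin{equation}\label{eq:super}
\rho_T(V)\ge e^{-8\sqrt\delta}\int\rho_T(V+u)g(u)\der u-\mathcal O_\delta(1/T).
\end{equation}

Let $V\sim\kappa\ell$ and put $r_T(u)=\rho_T(V+u)/\varphi_T(V)$. By~\eqref{eq:rad}, $\int_u^\infty r_T\to C_\kappa e^{-2\kappa u}/(2\kappa)$ for every fixed $u$. So the measures $r_T(u)\der u$ converge vaguely to $C_\kappa e^{-2\kappa u}\der u$. Divide~\eqref{eq:super} by $\varphi_T(V)$, let $T\to\infty$, and then let $\delta\to0$. This gives $\liminf r_T(0)\ge C_\kappa$, which is the first claim of (ii).

We have $\varphi_T(V+u)/\varphi_T(V)\to e^{-2\kappa u}$ uniformly on $[0,1]$. So the first claim, applied at $V+u$, gives $\liminf r_T(u)\ge C_\kappa e^{-2\kappa u}$ for each $u\in[0,1]$. By bounded convergence, the negative part of $r_T(u)-C_\kappa e^{-2\kappa u}$ tends to zero in $L^1(0,1)$. The integral of this difference also tends to zero, so the difference tends to zero in $L^1(0,1)$. By (i) it is bounded in $L^{p'}(0,1)$ for any fixed $p'\in(p,2)$. H\"older's inequality now gives convergence in $L^p(0,1)$, which is the second claim. \qed

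\end{document}
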